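# Sharp bias and optimal rates for resample-smoothed Voronoi intensity estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The resample-smoothed Voronoi estimator of the intensity $\rho$ of a point process averages reciprocal cell volumes over $m$ independent thinnings with retention probability $p$. The known bound on its bias is confined to Poisson processes, presupposes a moment condition on the cells and is not of the right order. We prove the moment condition for bounded intensities and expand the bias to all orders in $(p\rho)^{-2/d}$, with a sharp remainder. The leading term is $c_d\,p^{-2/d}\operatorname{div}(\rho^{-2/d}\nabla\rho)$, where $c_d>0$ is expressed through the typical Poisson–Voronoi cell. We then extend the expansion to a class of dependent processes which includes Neyman–Scott and determinantal models, and show that under heavy thinning the estimator fluctuates like a kernel estimator. Finally, we deduce asymptotic normality and the minimax pointwise rate for Hölder smoothness up to two. A signed combination of retention probabilities attains the minimax rate for every smoothness.

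## 1 Introduction

The analysis of an inhomogeneous point pattern usually begins with an estimate of its intensity function $\rho$. The standard tool is kernel smoothing, whose bias and variance are well understood (van Lieshout 2020). A fixed bandwidth, however, cannot suit both the dense and the sparse parts of a pattern.

The Voronoi estimator (Brown 1965; Ord 1978) adapts automatically, since it reports the reciprocal volume of the cell $C_u(X)$ covering the location $u$. Barr and Schoenberg (2010) studied its approximate unbiasedness for planar Poisson processes. Devroye et al. (2017) and Gibbs and Chen (2020) found non-degenerate limit laws for cell sizes, so the estimator stays noisy however many points are observed.

Moradi et al. (2019) therefore proposed to average it over $m$ independent $p$-thinnings. They showed that the resulting estimator $\widehat\rho^V_{p,m}$ is unbiased under stationarity. Their main result for inhomogeneous models, Theorem 2, concerns a Poisson process on $\mathbb R^d$ whose intensity is Lipschitz at $u$. Assuming that $|C_v(X)|^{-1}$ has a moment of order at least $1+1/d$, uniformly in $v$, it states that

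$$|\mathbb E\widehat\rho^V_{p,m}(u)-\rho(u)|\le C\,p^{-1}(p\rho(u))^{-1/d}\{\log(p\rho(u))\}^{2/d}.\tag{1}$$

The factor $p^{-1}$ is costly, because the variance is small only when $p$ is small.

We know of no later improvement of (1). Chan and Hamaus (2021) argued heuristically that second derivatives drive the bias of the unsmoothed estimator, and measured an effective smoothing window by simulation. Biscio and Lavancier (2025) obtained minimax rates for averaged histograms on random tessellations. Their tessellations are independent of the data, whereas here the data enter only through the tessellation.

Our approach is to view the thinned pattern at the scale $h=(p\rho(u))^{-1/d}$, where it is a perturbation of a unit rate Poisson process. For Lipschitz intensities this removes both $p^{-1}$ and the logarithm from (1). For smoother intensities it gives a full expansion in $h^2$, whose first coefficient we compute by a Möbius transformation. A second order Poisson approximation of two thinnings of the same pattern then handles the fluctuations, also for dependent points.

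Section 2 fixes the setting and recalls the facts we use. Section 3 states the results on bias, variance and the choice of $p$ and $m$, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2 Preliminaries

Throughout, $X$ is a simple point process on a convex set $W\subseteq\mathbb R^d$, $d\ge1$, possibly $W=\mathbb R^d$. Its intensity satisfies $\bar\rho=\sup_W\rho<\infty$. We write $|\cdot|$ for volume and for Euclidean length, $B_r$ for the closed ball of radius $r$ about the origin, and $\|\cdot\|_s$ for $L^s$ norms. Positive constants $C,c$ may change from line to line.

### 2.1 Intensity and correlation functions

**Definition 1.** Let $\beta,\ell>0$ and $L\in[0,1]$. We call $\rho$ *$(\beta,\ell,L)$-smooth at $u$* if $\rho(u)>0$, $u+B_\ell\subseteq W$, and there are homogeneous polynomials $P_i$ of degree $i$, $1\le i<\beta$, such that for $v\in B_\ell$

$$|P_i(v)|\le L(|v|/\ell)^i,\qquad \Big|\frac{\rho(u+v)}{\rho(u)}-1-\sum_{1\le i<\beta}P_i(v)\Big|\le L(|v|/\ell)^\beta .$$

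By Taylor's theorem, this holds for some $\ell$ and $L$ if $\rho$ is positive and of Hölder class $\beta$ near an interior point $u$. Multiplying $\rho$ by a constant does not affect the condition.

The correlation functions $\xi_k$ are defined by $\xi_1=1$ and by writing the $k$th product density of $X$ as

$$\rho(x_1)\cdots\rho(x_k)\sum_\pi\prod_{A\in\pi}\xi_{\#A}(x_i:i\in A),$$

where $\pi$ runs over the partitions of $\{1,\dots,k\}$. We use a quantitative form of Brillinger mixing: for some $\gamma\ge1$,

$$|\xi_k|\le\gamma\ \ (k\le6),\qquad \sup_{x_1}\int|\xi_k(x_1,\dots,x_k)|\prod_{i=2}^k\rho(x_i)\,dx_i\le\gamma^{k-1}k!\ \ (k\ge2).\tag{2}$$

The following models satisfy (2).

- Poisson processes, for which $\xi_k=0$ when $k\ge2$.
- Stationary Neyman–Scott processes with a bounded displacement density and Poisson cluster sizes of mean $a$. The integral equals $a^{k-1}$.
- Stationary determinantal processes with a continuous, Hermitian, integrable kernel $\mathcal K$. The integral is at most $(k-1)!\,\|\mathcal K\|_1^{k-1}$.

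Condition (2) is preserved, with the same $\gamma$, by restriction, dilation, location-dependent independent thinning and superposition of i.i.d. copies. Each model thus yields processes with any prescribed bounded intensity.

### 2.2 Independent thinning

The thinning $X_p$ keeps each point independently with probability $p$. It has intensity $p\rho$ and the same $\xi_k$ as $X$. For bounded $B$, expanding the product and grouping by partitions gives the classical identity

$$\mathbb E\prod_{x\in X\cap B}(1+pe_x)=\exp\Big\{\sum_{k\ge1}\frac1{k!}\int_{B^k}\xi_k\prod_{i=1}^k e_{x_i}\,p\rho(x_i)\,dx_i\Big\}.\tag{3}$$

The $e_x$ may be numbers or elements of a commutative Banach algebra of signed measures. Under (2), all series converge absolutely when $\gamma p\sup_x\|e_x\|<1$.

We call $p$ *admissible* if $X$ is Poisson or if $p\le1/(30\gamma)$. For such $p$, the choice $e_x=-1$ gives

$$\mathbb P(X_p\cap B=\emptyset)\le\exp\Big(-\tfrac12\int_Bp\rho\Big).\tag{4}$$

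### 2.3 Voronoi intensity estimation

Let $C_u(\mathbf x)$ be the Voronoi cell in $\mathbb R^d$ of the point of $\mathbf x$ nearest to $u$, with ties broken lexicographically. Given conditionally independent thinnings $X_p^1,\dots,X_p^m$, the estimator is

$$\widehat\rho^V_{p,m}(u)=\frac1{mp}\sum_{i=1}^m\frac1{|C_u(X^i_p)\cap W|},$$

where an empty thinning contributes zero. It is unbiased for a homogeneous Poisson process on $\mathbb R^d$ (Moradi et al. 2019, Theorem 1).

### 2.4 Functionals of Poisson processes

Let $\eta_f$ be a Poisson process with intensity $f$, and let $\eta=\eta_1$. For a functional $H$ put $D_yH(\mathbf y)=H(\mathbf y+\delta_y)-H(\mathbf y)$ and

$$T_0H=\mathbb EH(\eta),\qquad T_kH(y_1,\dots,y_k)=\mathbb E\,D_{y_1}\cdots D_{y_k}H(\eta).$$

Let $\eta'$ be the union of a $t$-thinning of $\eta$ and an independent Poisson process with intensity $1-t$. The Fock space representation and Mehler's formula (Last and Penrose 2017, Chapters 18 and 20) give, for square integrable $H$ and $H'$,

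$$\mathbb E[H(\eta)H'(\eta')]=\sum_{k\ge0}\frac{t^k}{k!}\langle T_kH,T_kH'\rangle,\qquad 0\le t\le1.\tag{5}$$

In particular, $\|T_kH\|_2\le\sqrt{k!}\,\|H(\eta)\|_2$. The same formula holds for $\eta_f$, with $f(y)\,dy$ in place of Lebesgue measure.

Put $F(\mathbf y)=1/|C_0(\mathbf y)|$, $K_k=T_kF$ and $K=K_1$. The kernels $K_k$ depend only on $d$. Almost everywhere, they are invariant under an orthogonal map applied to all arguments. For homogeneous polynomials $P_i$ of degree $i$, define

$$\Lambda_s(H;P)=\sum_{k=1}^s\frac1{k!}\sum_{\substack{i_1+\dots+i_k=s\\ i_1,\dots,i_k\ge1}}\langle T_kH,P_{i_1}\otimes\dots\otimes P_{i_k}\rangle .$$

## 3 Theoretical properties

For an intensity as in Definition 1, we write

$$h=(p\rho(u))^{-1/d},\qquad\varepsilon=h/\ell,\qquad\alpha=\min(\beta,1),\qquad b_j=\Lambda_{2j}(F;P).$$

We also fix $\kappa=2+1/(3d)$. Our first result shows that the moment condition behind (1) holds for every bounded intensity.

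**Lemma 1.** *Assume (2), let $p$ be admissible, and let $W$ contain the ball of radius $(p\bar\rho)^{-1/d}$ about $u$. Then $\|\widehat\rho^V_{p,m}(u)\|_\kappa\le C\bar\rho$, where $C$ depends only on $d$ and $\gamma$.*

### 3.1 Bias

**Theorem 1.** *Each $K_k$ is integrable against every polynomial, and $\int K=1$. Let $X$ be a Poisson process whose intensity is $(\beta,\ell,L)$-smooth at $u$. For all $m\ge1$ and all $p\in(0,1]$ with $h\le\ell$,*

$$\Big|\mathbb E\widehat\rho^V_{p,m}(u)-\rho(u)\Big(1+\sum_{1\le j<\beta/2}b_jh^{2j}\Big)\Big|\le CL\rho(u)\,\varepsilon^\beta+C\bar\rho\,e^{-c\varepsilon^{-d}},\tag{6}$$

*where $C$ and $c$ depend only on $d$ and $\beta$. For every $\beta$, the order $L\rho(u)\varepsilon^\beta$ is attained within this class as $\varepsilon\to0$.*

**Remark 1.** In the setting of (1), we have $|\rho(v)-\rho(u)|\le\mu|v-u|$ for $|v-u|\le r$. Take $\beta=1$, $\ell=\min(r,\rho(u)/\mu)$ and $L=\mu\ell/\rho(u)$. Then, whenever $p\rho(u)\ell^d\ge1$,

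$$|\mathbb E\widehat\rho^V_{p,m}(u)-\rho(u)|\le C\mu\,(p\rho(u))^{-1/d}+C\bar\rho\,e^{-cp\rho(u)\ell^d},$$

with constants depending only on $d$.

Boundedness of $\rho$ is used only through Lemma 1. For unbounded $\rho$ and any $s>1$, the same proof gives (6) with $\rho(u)+\|\widehat\rho^V_{p,1}(u)\|_s$ in place of $\bar\rho$, and with constants depending also on $s$. The proof of (1) relies on a moment of this kind.

We next identify the leading term. Let $V=C_0(\eta\cup\{0\})$ be the typical cell, $\bar U$ its centroid and $U$ a uniform point of $V$.

**Theorem 2.** *If $\beta>2$ and $\rho$ is twice differentiable at $u$, then*

$$\rho(u)\,b_1h^2=c_d\,p^{-2/d}\operatorname{div}\big(\rho^{-2/d}\nabla\rho\big)(u),$$

*where*

$$c_d=\frac1{2d}\,\mathbb E|U|^2+\frac{d+1}{d^2}\,\mathbb E|U-\bar U|^2>0 .$$

*In particular, $c_1=3/8$.*

To first order, resample-smoothing therefore acts on $\rho$ as a nonlinear diffusion. In the plane the leading bias is $c_2\,p^{-1}\Delta\log\rho(u)$, which vanishes for log-linear trends.

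### 3.2 Variance

For Poisson processes, (5) gives the variance directly.

**Proposition 1.** *For a Poisson process as in Lemma 1, $\operatorname{Var}\widehat\rho^V_{p,m}(u)\le C\bar\rho^2(p+1/m)$. If $X$ is homogeneous on $\mathbb R^d$, then*

$$\operatorname{Var}\widehat\rho^V_{p,m}(u)=\rho^2\sum_{k\ge1}\frac{\|K_k\|_2^2}{k!}\Big\{\frac1m+\Big(1-\frac1m\Big)p^k\Big\}.$$

In the homogeneous Poisson case, this confirms the conjecture of Moradi et al. that heavier thinning lowers the variance. As $p\to0$, the variance tends to $\rho^2v_d/m$, where $v_d=\operatorname{Var}F(\eta)>0$. This corrects the limit $0$ stated in Theorem 3 of their preprint.

The next theorem drops the Poisson assumption and describes bias and fluctuations together. Put

$$S=p\sum_{x\in X}K\Big(\frac{x-u}h\Big)-p\int_WK\Big(\frac{v-u}h\Big)\rho(v)\,dv .$$

Since $p\rho(u)=h^{-d}$, the variable $\rho(u)S$ is a centred kernel estimator with kernel $K$ and bandwidth $h$.

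**Theorem 3.** *Let $X$ satisfy (2), with an intensity that is $(\beta,\ell,L)$-smooth at $u$. Let $p\le1/(30\gamma)$ and $h\le\ell$. Then $\mathbb ES^2\le Cp$ and*

$$\frac{\widehat\rho^V_{p,m}(u)}{\rho(u)}=1+\sum_{1\le j<\beta/2}b_jh^{2j}+S+\mathcal R,$$

*where, with $\delta=1/(15d)$,*

$$|\mathbb E\mathcal R|\le C\big(L\varepsilon^\beta+e^{-c\varepsilon^{-d}}+p^{1/2+\delta}\big),$$

$$\|\mathcal R\|_2\le C\big(L\varepsilon^\beta+e^{-c\varepsilon^{-d}}+p^{1/2+\delta}+p^{1/2}L\varepsilon^\alpha+m^{-1/2}\big).$$

*The constants depend only on $d$, $\beta$, $\gamma$ and an upper bound for $\bar\rho/\rho(u)$.*

Thus dependence changes the relative bias by $o(p^{1/2})$, which is below the order of the bound on the noise. Neither $K$ nor the $b_j$ depend on the interaction.

### 3.3 Choosing the smoothing parameters

Now let $X=X_n$ have intensity $n\lambda$, where $\lambda$ is bounded and $(\beta,\ell,L)$-smooth at $u$. Assume that (2) holds with $\gamma$ independent of $n$.

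The expansion allows Richardson extrapolation, which Demirkaya et al. (2024) used in the same way for subsampled nearest neighbour regression. With $q=\lceil\beta/2\rceil$, put

$$\widetilde\rho_{p,m}=\sum_{i=1}^q(-1)^{i-1}\binom qi\,\widehat\rho^V_{p\,i^{-d/2},\,m}.$$

For $\beta\le2$, this is just $\widehat\rho^V_{p,m}$.

**Corollary 1.**

*(i) If $p=n^{-2\beta/(2\beta+d)}$ and $m\ge1/p$, then for large $n$*

$$\mathbb E\big(\widetilde\rho_{p,m}(u)/n-\lambda(u)\big)^2\le Cn^{-2\beta/(2\beta+d)}.$$

*This is uniform over $(\beta,\ell,L)$-smooth $\lambda$ with $\sup\lambda\le A$ and $\lambda(u)\ge1/A$, for any $A>1$. If $L>0$, no estimator has a better uniform rate.*

*(ii) If $X_n$ is Poisson, $\beta>2$, $p\to0$ and $np\to\infty$, then*

$$\mathbb E\Big(\frac{\widehat\rho^V_{p,m}(u)}{\rho(u)}-1\Big)^2=b_1^2h^4+p\|K\|_2^2+\frac{v_d}m+o\Big(h^4+p+\frac1m\Big).$$

*(iii) Suppose that $p\to0$, $mp\to\infty$, $h^{2\beta}/p\to0$ and $\liminf\mathbb ES^2/p>0$. The last condition is automatic for Poisson processes. Then*

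$$\frac1{\|S\|_2}\Big(\frac{\widehat\rho^V_{p,m}(u)}{\rho(u)}-1-\sum_{1\le j<\beta/2}b_jh^{2j}\Big)\xrightarrow{\ d\ }N(0,1).$$

By (ii), $m$ should be large compared with $1/p$. When $b_1\ne0$, the other two leading terms are minimised by

$$p=\Big(\frac{4b_1^2}{d\,\|K\|_2^2}\Big)^{d/(d+4)}\rho(u)^{-4/(d+4)}.$$

In the plane, $p$ should therefore decay like $n^{-2/3}$. By Proposition 1, a fixed $p$ is inconsistent even for a homogeneous Poisson process.

## 4 Discussion and future work

The retention probability acts as a local bandwidth $(p\rho(u))^{-1/d}$. With $p$ and $m$ suitably chosen, averaging reciprocal cell volumes attains the optimal pointwise rates, also for clustered and repulsive patterns.

Our results concern interior locations with positive intensity in Euclidean space. They do not describe edge effects or linear networks. They also do not cover log-Gaussian Cox processes, whose correlation functions typically grow too fast for (2). It remains open whether cross-validation selects $p$ of the optimal order.

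## A Appendix: Proofs

### A.1 Proof of Lemma 1

We begin with a deterministic bound. Let $W_*\supseteq B_1$ be convex, let $\mathbf y\subseteq W_*$ be a non-empty pattern, and put $F_*(\mathbf y)=1/|C_0(\mathbf y)\cap W_*|$. Let $x$ be the nucleus of $C_0(\mathbf y)$. Let $s$ be the minimum of $1$ and the distance from $x$ to its second nearest neighbour, with $s=1$ if there is none.

The cell contains the half-ball $Z$ of radius $s/2$ about $x$ that faces away from the nearest neighbour. Hence it contains the convex hull $Z'$ of $Z\cup\{0\}$. The set $Z$ contains a ball of radius $s/4$ centred within $s/4$ of $x$. Considering this ball and the cone joining it to $0$, we get

$$|Z'|\ge cs^{d-1}\max(s,|x|)\ge c|x|^{1/3}s^{d-1/3}.$$

By convexity, $W_*\supseteq x/2+B_{1/2}$, so $\frac12Z'\subseteq C_0(\mathbf y)\cap W_*$. Treating $s=1$ and $s<1$ separately, we find $C_*=C_*(d)$ such that

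$$F_*(\mathbf y)\le C_*\quad\text{or}\quad F_*(\mathbf y)\le\phi(x,y,z)\ \text{ for some distinct }y,z\in\mathbf y\setminus\{x\},\tag{7}$$

where

$$\phi(x,y,z)=C_*|x|^{-1/3}t^{1/3-d}\,\mathbf 1\{t<1\},\qquad t=\max(|y-x|,|z-x|).$$

Put $\kappa'=2+2/(3d)$. Since $\kappa'(d-1/3)<2d$,

$$\iint\phi(x,y,z)^a\,dy\,dz\le C|x|^{-a/3},\qquad a\in\{\kappa,\kappa'\}.\tag{8}$$

The right side is locally integrable, because $\kappa'<3$.

By Minkowski's inequality we may take $m=1$. Translate $u$ to the origin and dilate by $(p\bar\rho)^{1/d}$. Then $X_p$ has an intensity $f\le1$, the window contains $B_1$, and $\widehat\rho^V_{p,1}(u)=\bar\rho F_*$.

For $j\ge0$, let $\mathcal A_j=\{x:j\le\int_{B_{|x|}}f<j+1\}$, so that $\int_{\mathcal A_j}f\le1$. Let $E_j$ be the event that the nucleus lies in $\mathcal A_j$. By (4), $\mathbb P(E_j)\le e^{-j/2}$. By (2), the third product density is at most $Cf(x)$, so (7) and (8) give

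$$\mathbb E[F_*^{\kappa'}\mathbf 1_{E_j}]\le C+C\int_{\mathcal A_j}|x|^{-\kappa'/3}f(x)\,dx\le C .$$

Hölder's inequality yields $\mathbb E[F_*^\kappa\mathbf 1_{E_j}]\le Ce^{-cj}$. Summing over $j$ completes the proof. ∎

### A.2 Proof of Theorem 1

We combine a standard stabilisation argument with a series expansion of the type studied by Molchanov and Zuyev (2000) and Last (2014).

*Localisation.* For an integer $j\ge1$, let $\mathcal G_j$ consist of the patterns that have a point at distance less than $j/8$ from every location in $B_{j/2}$. Membership depends only on the points in $B_j$.

For $\mathbf y\in\mathcal G_j$ we have $C_0(\mathbf y)\cap B_{j/2}\subseteq B_{j/4}$, and the tessellations of $\mathbf y$ and $\mathbf y\cap B_j$ agree on $B_{j/2}$. By convexity,

$$C_0(\mathbf y)=C_0(\mathbf y\cap B_j)\subseteq B_{j/4}.\tag{9}$$

Let $\tau(\mathbf y)=\min\{j:\mathbf y\in\mathcal G_j\}$. Cover $B_{j/2}$ by a bounded number of open balls of radius $j/16$ centred in it. A pattern that hits all of them lies in $\mathcal G_j$. Hence

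$$\mathbb P(\tau>j)\le Ce^{-cj^d}\tag{10}$$

for any process that obeys the void bound (4) and has intensity bounded below on $B_j$ by a fixed positive constant.

Call $H$ *local* if $\|H(\eta)\|_\kappa<\infty$ and $H(\mathbf y)=H(\mathbf y\cap B_j)$ whenever $\mathbf y\in\mathcal G_j$. By Lemma 1 and (9), $F$ is local. For local $H$, the functional $H_j=H\mathbf 1\{\tau=j\}$ depends only on the points in $B_j$. By (10) and Hölder's inequality, there is $c_0=c_0(d)>0$ with

$$\|H_j(\eta)\|_2\le Ce^{-2c_0j^d}.\tag{11}$$

Thus $T_kH=\sum_jT_kH_j$, where the $j$th term is supported in $B_j^k$ and has $L^2$ norm at most $C\sqrt{k!}\,e^{-2c_0j^d}$. In particular, $T_kH$ is integrable against every polynomial.

*Perturbation.* Let $\varepsilon\le1$. Let $f=1+g$ be $(\beta,1/\varepsilon,L)$-smooth at $0$, with $f(0)=1$ and polynomials $Q_i$. On $B_{1/\varepsilon}$ we have $|g(y)|\le(\beta+1)L(\varepsilon|y|)^\alpha$. Write $g_j=g\mathbf 1_{B_j}$. We can fix $\theta=\theta(d,\beta)\in(0,1)$ so that

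$$|g_j|\le\tfrac12,\qquad\|g_j\|_2^2\le c_0j^d,\qquad\|g_j\|_2\le CLj^{d/2}(\varepsilon j)^\alpha\qquad\text{for }j\le J:=\lfloor\theta/\varepsilon\rfloor.\tag{12}$$

**Lemma 2.** *For local $H$, with constants depending only on $d$, $\beta$ and $H$,*

$$\Big|\mathbb E\big[H(\eta_f)\mathbf 1\{\tau(\eta_f)\le J\}\big]-\mathbb EH(\eta)-\sum_{1\le s<\beta}\Lambda_s(H;Q)\Big|\le C\big(L\varepsilon^\beta+e^{-c\varepsilon^{-d}}\big).$$

*Proof.* For $j\le J$, the likelihood ratio of $\eta_f\cap B_j$ with respect to $\eta\cap B_j$ is

$$\mathcal E=e^{-\int g_j}\prod_{y\in\eta}(1+g_j(y)).$$

It is square integrable and satisfies $D_y\mathcal E=g_j(y)\mathcal E$. So (5) with $t=1$ gives

$$\mathbb EH_j(\eta_f)=\sum_{k\ge0}\frac1{k!}\langle T_kH_j,g_j^{\otimes k}\rangle.\tag{13}$$

Put $N=\lceil\beta\rceil$, and note that $\alpha N\ge\beta$ and $\varepsilon j\le1$. By the Cauchy–Schwarz inequality, (11) and (12), the terms with $k\ge N$ contribute at most

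$$\|H_j(\eta)\|_2\,\|g_j\|_2^N\,e^{\|g_j\|_2^2/2}\le CL\varepsilon^\beta j^Ce^{-c_0j^d}.$$

For $1\le k<N$, multiplying out gives

$$\Big|g^{\otimes k}-\sum_{i_1+\dots+i_k<\beta}Q_{i_1}\otimes\dots\otimes Q_{i_k}\Big|\le CL(\varepsilon j)^\beta\qquad\text{on }B_j^k.$$

Substituting these polynomials in (13) therefore costs at most $CL\varepsilon^\beta j^Ce^{-c_0j^d}$ as well. Summed over $j\le J$, the errors total at most $CL\varepsilon^\beta$.

It remains to extend the sums of the constant and polynomial terms to all $j$. This costs at most $C\sum_{j>J}j^Ce^{-2c_0j^d}\le Ce^{-c\varepsilon^{-d}}$. ∎

*The expansion.* Put $Y=(X-u)/h$ and $W_*=(W-u)/h$. Then $Y_p$ has intensity $f(y)=\rho(u+hy)/\rho(u)$ on $W_*$, and we set $f=0$ elsewhere. This $f$ is $(\beta,1/\varepsilon,L)$-smooth at $0$ with $Q_i=h^iP_i$. Moreover,

$$\frac{\widehat\rho^V_{p,m}(u)}{\rho(u)}=\frac1m\sum_{i=1}^mF_*(Y_p^i).\tag{14}$$

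In the Poisson case, $Y_p$ is distributed as $\eta_f$. By (9), $F_*=F$ on $\{\tau\le J\}$. By Lemma 1, (10) and Hölder's inequality,

$$\mathbb E[F_*(\eta_f)\mathbf 1\{\tau>J\}]\le C\frac{\bar\rho}{\rho(u)}\,e^{-c\varepsilon^{-d}}.$$

Now apply Lemma 2 to $F$. We have $\mathbb EF(\eta)=1$ and $\Lambda_s(F;Q)=h^s\Lambda_s(F;P)$. The latter vanishes for odd $s$, since each $K_k$ is even. This proves (6).

*The integral of $K$.* For a small constant $g=t$, the first two bounds in (12) hold for all $j$. Summing (13) over $j$ gives $\mathbb EF(\eta_{1+t})=1+t\int K+O(t^2)$. By unbiasedness the left side is $1+t$, so $\int K=1$.

*Sharpness.* Since $K\ne0$, there is a smooth $\psi$, compactly supported away from $0$, with $\langle K,\psi\rangle\ne0$ and $|\psi(y)|\le\min(\frac12,|y|^\beta)$. Take $W=\mathbb R^d$ and $f=1+L\varepsilon^\beta\psi$. Definition 1 then holds with all $P_i=0$, so all $b_j$ vanish. The likelihood ratio argument applies directly to $F$ and gives

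$$\mathbb EF(\eta_f)=1+L\varepsilon^\beta\langle K,\psi\rangle+O(L^2\varepsilon^{2\beta}).\qquad∎$$

### A.3 Proof of Theorem 2

We have $b_1=\langle K,P_2\rangle+\frac12\langle K_2,P_1\otimes P_1\rangle$. By orthogonal invariance,

$$b_1=A_1\frac{\Delta\rho(u)}{\rho(u)}+A_2\frac{|\nabla\rho(u)|^2}{\rho(u)^2}$$

for constants $A_1,A_2$ depending only on $d$. We must show that $A_1=c_d$ and $A_2=-2c_d/d$.

Let $V(\mathbf y)=C_0(\mathbf y\cup\{0\})$. Let $G(\mathbf y)$ and $G'(\mathbf y)$ be the averages of $w$ and of $ww^\top$ over $w\in V(\mathbf y)$. By (9) and (10), their entries are local. Put $\sigma_1=\mathbb E|U|^2$ and $\sigma_2=\mathbb E|\bar U|^2$. By isotropy, at $\eta$ the means of $G$, $G'$ and $GG^\top$ are $0$, $\sigma_1\mathrm{Id}/d$ and $\sigma_2\mathrm{Id}/d$.

*Step 1: the response of the centroid to a gradient.* We claim that

$$\int T_1G(y)\,(z\cdot y)\,dy=-\zeta z\quad(z\in\mathbb R^d),\qquad\zeta=\frac{(d+2)\sigma_1-(d+1)\sigma_2}{d^2}.\tag{15}$$

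We use the description of the cell by inversion; compare Calka and Schreiber (2005). With the involution $\iota(y)=2y/|y|^2$,

$$V(\mathbf y)=\{v:v\cdot\iota(y)\le1\text{ for all }y\in\mathbf y\}.$$

For small $z$, consider the Möbius map

$$\Theta_z(y)=\iota(\iota(y)-z)=\frac{y-|y|^2z/2}{\chi_z(y)},\qquad\chi_z(y)=1-z\cdot y+\tfrac14|z|^2|y|^2 .$$

Its Jacobian is $\chi_z^{-d}$ and its inverse is $\Theta_{-z}$. Hence, away from a pole at distance $2/|z|$, the process $\Theta_z\eta$ is Poisson with intensity $\chi_{-z}^{-d}$.

This intensity is $(2,1/\varepsilon,1)$-smooth at $0$, with $Q_1(y)=-d\,(z\cdot y)$ and $\varepsilon=C_1|z|$ for some $C_1(d)\ge1$. Lemma 2 gives

$$\mathbb E\big[G(\Theta_z\eta)\mathbf 1\{\tau(\Theta_z\eta)\le J\}\big]=-d\int T_1G(y)(z\cdot y)\,dy+O(|z|^2).\tag{16}$$

We now compute the left side directly. Let $\Omega$ be the event that $\tau(\eta)\le J$ and $\tau(\Theta_z\eta)\le J$. By (10), $\mathbb P(\Omega^c)\le Ce^{-c|z|^{-d}}$. On $\Omega$, the cell $V=V(\eta)$ is bounded and $|z\cdot w|\le1/4$ for $w\in V$. Also,

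$$V(\Theta_z\eta)=\{v:v\cdot\iota(y)\le1+v\cdot z\text{ for all }y\in\eta\}.$$

Every $v$ in this set has $1+v\cdot z>0$, since otherwise $V$ would contain the ray through $v$. Therefore $V(\Theta_z\eta)$ is the image of $V$ under the map $w\mapsto w/(1-z\cdot w)$, whose Jacobian is $(1-z\cdot w)^{-d-1}$. It follows that on $\Omega$

$$G(\Theta_z\eta)=\frac{\int_Vw(1-z\cdot w)^{-d-2}dw}{\int_V(1-z\cdot w)^{-d-1}dw}=G+(d+2)G'z-(d+1)GG^\top z+O(|z|^2\tau^3),$$

where the right side is evaluated at $\eta$.

The integrand in (16) is bounded by $J$, and $\tau(\eta)$ has all moments, so $\Omega^c$ is negligible. Taking expectations shows that (16) equals $d\zeta z+O(|z|^2)$. Comparing the linear terms proves (15).

*Step 2: mass preservation.* Let $\lambda>0$ be smooth with $\lambda-1$ compactly supported. Let $X$ be Poisson on $\mathbb R^d$ with intensity $n\lambda$, and let $\varphi$ be smooth with compact support. Theorem 1 with $\beta=3$ applies uniformly in $u$ and gives

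$$\int\varphi\Big(\frac{\mathbb E\widehat\rho^V_{1,1}}n-\lambda\Big)=n^{-2/d}\int\varphi\,\lambda^{-2/d}\Big(A_1\Delta\lambda+A_2\frac{|\nabla\lambda|^2}\lambda\Big)+O(n^{-3/d}).\tag{17}$$

The estimator spreads unit mass uniformly over each cell. By the Mecke formula, the left side of (17) therefore equals

$$\int\lambda(x)\,\mathbb E[\varphi(x+U_x)-\varphi(x)]\,dx,$$

where $x+U_x$ is uniform in the cell of $x$ in $X\cup\{x\}$.

By (10), $\mathbb P(|U_x|>tn^{-1/d})\le Ce^{-ct^d}$ uniformly in $x$. Rescale about $x$, and apply Lemma 2 to $G$ with $\beta=2$ and to $G'$ with $\beta=1$. Since $\lambda$ is bounded below, (10) allows us to drop the indicator. Using (15), we obtain, uniformly in $x$,

$$\mathbb EU_x=-\zeta(n\lambda(x))^{-2/d}\frac{\nabla\lambda(x)}{\lambda(x)}+O(n^{-3/d}),$$

$$\mathbb EU_xU_x^\top=\frac{\sigma_1}d(n\lambda(x))^{-2/d}\,\mathrm{Id}+O(n^{-3/d}).$$

Expand $\varphi(x+U_x)$ to second order. The remainder is at most $C|U_x|^3\mathbf 1\{|U_x|\ge\operatorname{dist}(x,\operatorname{supp}\varphi)\}$. By the tail bound, its mean integrates to $O(n^{-3/d})$. The coefficient of $n^{-2/d}$ in (17) is thus

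$$\int\Big(-\zeta\lambda^{-2/d}\nabla\lambda\cdot\nabla\varphi+\frac{\sigma_1}{2d}\lambda^{1-2/d}\Delta\varphi\Big)=\Big\{\zeta+\frac{\sigma_1}{2d}\Big(1-\frac2d\Big)\Big\}\int\varphi\operatorname{div}(\lambda^{-2/d}\nabla\lambda).$$

Since $\sigma_1-\sigma_2=\mathbb E|U-\bar U|^2$, the constant in braces is $c_d$. The function $\varphi$ is arbitrary, and the gradient and Laplacian of $\lambda$ at a point can be prescribed independently. Hence $A_1=c_d$ and $A_2=-2c_d/d$.

For $d=1$, we have $V=[-E_1,E_2]$ with independent exponential variables of rate $2$. Then $\mathbb E|U-\bar U|^2=\mathbb E(E_1+E_2)^2/12=1/8$ and $\mathbb E\bar U^2=1/8$. So $\mathbb EU^2=1/4$ and $c_1=3/8$. ∎

### A.4 Proof of Proposition 1

Given $X_p^1$, the process $X_p^2$ is the union of a $p$-thinning of $X_p^1$ and an independent Poisson process with intensity $(1-p)p\rho$. Apply (5) to $X_p$. The variance of one term of the estimator is a series $\sum_{k\ge1}w_k$ with $w_k\ge0$, and the covariance of two terms is $\sum_{k\ge1}p^kw_k$. Hence

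$$\operatorname{Var}\widehat\rho^V_{p,m}(u)=\sum_{k\ge1}w_k\Big\{\frac1m+\Big(1-\frac1m\Big)p^k\Big\}.$$

By Lemma 1, $\sum_kw_k=\operatorname{Var}\widehat\rho^V_{p,1}(u)\le C\bar\rho^2$. In the homogeneous case, (14) gives $w_k=\rho^2\|K_k\|_2^2/k!$. ∎

### A.5 Proof of Theorem 3

We keep the notation of (12) and (14). The process $Y$ has intensity $f/p$ with $f\le C$, and (2) becomes

$$\sup_{y_1}\int|\xi_k|\prod_{i=2}^kf(y_i)\,dy_i\le(\gamma p)^{k-1}k!.\tag{18}$$

For $\psi\in L^1\cap L^2$, put $I(\psi)=p\sum_{y\in Y}\psi(y)-\int\psi f$, so that $S=I(K)$. By (18) and $2|\psi(x)\psi(y)|\le\psi(x)^2+\psi(y)^2$,

$$\mathbb EI(\psi)^2=p\int\psi^2f+\iint\psi(x)\psi(y)\xi_2(x,y)f(x)f(y)\,dx\,dy\le Cp\|\psi\|_2^2.\tag{19}$$

This proves the bound on $\mathbb ES^2$. If $J=0$, then $e^{-c\varepsilon^{-d}}$ is bounded below and the rest follows from Lemma 1. So assume $J\ge1$, and put

$$R=\min\{J,\lceil\log^2p\rceil\},\qquad M=C_*p^{-1/\kappa},\qquad\widetilde F=\min(F,M)\,\mathbf 1\{\tau\le R\},$$

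$$\Psi=\mathbb E[F_*(Y_p)\mid Y],\qquad\omega=R^{3d}p^{1-1/\kappa}+e^{-cR^d}.$$

Since $1-1/\kappa=\frac12+\frac1{12d+2}>\frac12+\delta$, we have $\omega\le C(p^{1/2+\delta}+e^{-c\varepsilon^{-d}})$.

*Step 1: truncation.* Let $\phi_M=\phi\,\mathbf 1\{\phi>M,\ |x|\le R\}$, which is supported in $B_{R+1}^3$. Let $\Sigma(\mathbf y)$ be its sum over ordered triples of distinct points of $\mathbf y$. By (7) and (9),

$$0\le F_*-\widetilde F\le F_*\mathbf 1\{\tau>R\}+\Sigma .$$

At $Y_p$, the first term on the right has $L^2$ norm at most $Ce^{-cR^d}$, by Lemma 1 and (10). For the second term, (8) gives

$$\int\phi_M\le CR^dM^{1-\kappa},\qquad\int\phi_M^2\le CR^dM^{2-\kappa}.$$

We have $\mathbb E[\Sigma(Y_p)\mid Y]=p^3\Sigma(Y)$. In its second moment, a pair of triples sharing $r$ points is integrated against a product density of order $6-r$, which is at most $Cp^{r-6}$ by (2).

The case $r=0$ contributes at most $C(\int\phi_M)^2$. For $r\ge1$, bound the product of the two factors by the mean of their squares. The remaining $3-r\le2$ variables range over $B_{R+1}$, so these cases contribute at most $CpR^{2d}\int\phi_M^2$. Both bounds are at most $CR^{3d}p^{2-2/\kappa}$.

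The same argument applies to a Poisson process with the intensity of $Y$. Hence

$$\big\|\Psi-\mathbb E[\widetilde F(Y_p)\mid Y]\big\|_2+\big|\mathbb EF_*(\eta_f)-\mathbb E\widetilde F(\eta_f)\big|\le C\omega.\tag{20}$$

*Step 2: linearisation.* In this step all patterns are restricted to $B_R$. Put $\nu=\int_{B_R}f\le CR^d$. The function $\widetilde K(y)=\mathbb ED_y\widetilde F(\eta_f)$ vanishes outside $B_R$ and satisfies $|\widetilde K|\le M$. Define

$$H(\mathbf y)=\widetilde F(\mathbf y)-\mathbb E\widetilde F(\eta_f)-\sum_{y\in\mathbf y}\widetilde K(y)+\int\widetilde Kf .$$

Then

$$\mathbb EH(\eta_f)=0,\qquad\mathbb ED_yH(\eta_f)=0\ \text{ for all }y,\qquad|H(\mathbf y)|\le CMR^d(1+\#\mathbf y).\tag{21}$$

By the conditional independence of two thinnings,

$$\big\|\mathbb E[\widetilde F(Y_p)\mid Y]-\mathbb E\widetilde F(\eta_f)-I(\widetilde K)\big\|_2^2=\mathbb E[H(Y_p^1)H(Y_p^2)].\tag{22}$$

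We expand the joint law of the two thinnings by the convolution method of Le Cam (1960) and Kerstan (1964). Consider signed measures $\mu$ on pairs $(\mathbf y,\mathbf y')$ of finite counting measures on $B_R$, with the norm

$$\|\mu\|=\int(1+\#\mathbf y)(1+\#\mathbf y')\,d|\mu| .$$

The weight is submultiplicative under addition of pairs. So the measures of finite norm form a commutative Banach algebra under convolution, with unit $1=\delta_{(\emptyset,\emptyset)}$. Integrals of such measures are taken setwise, and $\widetilde F$ ignores multiplicities. Put

$$a_x=\delta_{(\{x\},\emptyset)}-1,\qquad a'_x=\delta_{(\emptyset,\{x\})}-1,\qquad e_x=a_x+a_x'+pa_xa_x'.$$

Then $\|a_x\|=\|a_x'\|=3$ and $\|e_x\|\le15$. Given $Y$, the law of $(Y_p^1,Y_p^2)$ is

$$\prod_{x\in Y}(1+pa_x)(1+pa'_x)=\prod_{x\in Y}(1+pe_x).$$

Since $15\gamma p\le1/2$, we may apply (3). By (18), the $k$th term in the exponent has norm at most $15^k(\gamma p)^{k-1}\nu$. The unconditional law is therefore $\Pi\exp(\Gamma)$, where

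$$\Pi=\exp\Big\{\int(a_x+a'_x)f(x)\,dx\Big\},\qquad\|\Gamma\|\le Cp\nu,\qquad\|\Gamma-\Gamma_0\|\le Cp^2\nu,$$

$$\Gamma_0=p\int a_xa'_xf(x)\,dx+\frac12\iint(a_x+a'_x)(a_y+a'_y)\,\xi_2(x,y)f(x)f(y)\,dx\,dy .$$

Here $\Pi$ is the law of two independent copies of $\eta_f$, so $\|\Pi\|=(1+\nu)^2$. The choice of $R$ gives $p\nu\le C$, and hence

$$\|\Pi\exp(\Gamma)-\Pi(1+\Gamma_0)\|\le Cp^2R^{4d}.$$

Now integrate $H(\mathbf y)H(\mathbf y')$ against any of $\Pi$, $\Pi a_xa'_y$, $\Pi a_xa_y$ and $\Pi a'_xa'_y$. In each case the integral factorises, and one factor is $\mathbb EH(\eta_f)$ or $\mathbb ED_xH(\eta_f)$. By (21), $\Pi(1+\Gamma_0)$ therefore contributes zero. Using the growth bound in (21), we conclude that

$$\mathbb E[H(Y_p^1)H(Y_p^2)]\le CM^2p^2R^{6d}\le C\omega^2.\tag{23}$$

*Step 3: identification of the kernel.* Write $\widetilde F=\sum_{j\le R}\widetilde F_j$, where $\widetilde F_j=\min(F,M)\mathbf 1\{\tau=j\}$. These functionals satisfy (11) uniformly in $M$. Applying the argument for (13) to the bounded functional $D_y\widetilde F_j$ gives

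$$\mathbb ED_y\widetilde F_j(\eta_f)-T_1\widetilde F_j(y)=\sum_{k\ge1}\frac1{k!}\big\langle T_{k+1}\widetilde F_j(y,\cdot),g_j^{\otimes k}\big\rangle .$$

As a function of $y$, the right side has $L^2$ norm at most

$$\|\widetilde F_j(\eta)\|_2\sum_{k\ge1}\sqrt{\frac{k+1}{k!}}\,\|g_j\|_2^k\le2\|\widetilde F_j(\eta)\|_2\,\|g_j\|_2\,e^{\|g_j\|_2^2}.$$

By (11) and (12), summing over $j$ gives $\|\widetilde K-T_1\widetilde F\|_2\le CL\varepsilon^\alpha$. By Lemma 1 and (10),

$$\|T_1\widetilde F-K\|_2\le\|\widetilde F(\eta)-F(\eta)\|_2\le C\big(M^{1-\kappa/2}+e^{-cR^d}\big).$$

Since $p^{1/2}M^{1-\kappa/2}\le Cp^{1-1/\kappa}$, inequality (19) yields

$$\|I(\widetilde K)-S\|_2\le C\big(p^{1/2}L\varepsilon^\alpha+\omega\big).\tag{24}$$

*Step 4: conclusion.* By (20), (22) and (23),

$$\|\Psi-\mathbb EF_*(\eta_f)-I(\widetilde K)\|_2\le C\omega .$$

Theorem 1 expands $\mathbb EF_*(\eta_f)$. The variable $I(\widetilde K)$ is centred and (14) has mean $\mathbb E\Psi$, so the bound on $\mathbb E\mathcal R$ follows.

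Given $Y$, the terms in (14) are i.i.d. with mean $\Psi$. Hence, by Lemma 1,

$$\mathbb E\Big(\frac{\widehat\rho^V_{p,m}(u)}{\rho(u)}-\Psi\Big)^2=\frac{\mathbb EF_*(Y_p)^2-\mathbb E\Psi^2}m\le\frac Cm.\tag{25}$$

Together with (24), this gives the bound on $\|\mathcal R\|_2$. ∎

### A.6 Proof of Corollary 1

(i) The retention probability $p\,i^{-d/2}$ corresponds to the bandwidth $h\sqrt i$. The sum $\sum_{i=1}^q(-1)^{i-1}\binom qi i^j$ equals $1$ for $j=0$ and $0$ for $1\le j<q$. So all the terms $b_jh^{2j}$ cancel, and Theorem 3 gives

$$\|\widetilde\rho_{p,m}(u)/\rho(u)-1\|_2\le C\big(h^\beta+p^{1/2}+m^{-1/2}\big).$$

Each term is $O(n^{-\beta/(2\beta+d)})$, with the stated uniformity.

The lower bound is the usual two-point argument. Put $t=n^{-1/(2\beta+d)}$, and let $\psi$ be a smooth, compactly supported function with values in $[0,1]$ that equals $1$ on $B_1$. For small $c$, both $\lambda_0=1$ and $\lambda_1=1+ct^\beta\psi((\cdot-u)/t)$ belong to the class, and they differ by $ct^\beta$ at $u$. The Kullback–Leibler divergence between the two Poisson laws is at most $n\int(\lambda_1-1)^2=O(1)$. Every test between them therefore has error probability bounded away from zero (Tsybakov 2009, Theorem 2.2). Hence every estimator has maximal risk at least $c't^{2\beta}$.

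(ii) The proof of Theorem 3 gives $\Psi-1=b_1h^2+S+o(h^2+p^{1/2})$ in $L^2$. Here $\mathbb ES=0$, and $\mathbb ES^2=p\int K^2f\sim p\|K\|_2^2$ by dominated convergence.

On each fixed ball, $\eta_f$ converges to $\eta$ in total variation. By (9) and (10), $F_*(\eta_f)$ converges to $F(\eta)$ in distribution, and by Lemma 1 the second moments converge too. Since $\mathbb E\Psi^2\to1$, the quantity in (25) equals $(v_d+o(1))/m$. The difference in (25) is orthogonal to $\Psi-1$, so the two mean squares add.

(iii) By Theorem 3, $\|\mathcal R\|_2=o(p^{1/2})$, so it suffices to treat $S$. Let $\psi$ be bounded with compact support. The $k$th cumulant of $\sum_{y\in Y}\psi(y)$ is a finite sum of integrals

$$\int\xi_r\prod_{i=1}^r\psi(y_i)^{k_i}\frac{f(y_i)}p\,dy_i,\qquad k_i\ge1,\quad k_1+\dots+k_r=k.$$

By (18), each is $O(1/p)$. So for $k\ge3$, the $k$th cumulant of $I(\psi)/\sqrt p$ is $O(p^{k/2-1})$, which tends to zero. By the method of moments, the Lévy distance between $I(\psi)/\sqrt p$ and the centred normal law with the same variance tends to zero.

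By (19), $\|S-I(\psi)\|_2/\sqrt p\le C\|K-\psi\|_2$, which can be made arbitrarily small. The same normal approximation therefore holds for $S/\sqrt p$. Its variance is bounded away from zero, and the claim follows. ∎
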